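# The Sharp Penalty Threshold of a Dynamic Alternating Direction Method for Nonconvex Minimization with Nonlinear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the dynamic linearized alternating direction method of Cohen, Hallak and Teboulle for minimizing a nonsmooth nonconvex function $f(u)+g(u)+h(v)$ subject to $F(u)=Gv$. Their convergence theorem requires bounded iterates and a penalty parameter larger than $16.9\,L_h/\lambda_{\min}(GG^T)$, where $L_h$ is a Lipschitz constant of $\nabla h$. We give a new backtracking rule for the two scalar proximal parameters, under which the same iteration converges for every fixed penalty above $L_h/\lambda_*$. Here $\lambda_*$ is the smallest *multiple* eigenvalue of $GG^T$. This threshold is sharp for every $G$: at or below it, a quadratic problem defeats every choice of proximal parameters. If $GG^T$ has simple eigenvalues, or if $h$ is convex, every positive penalty is admissible. We prove subsequence convergence of bounded runs, and global convergence under the Kurdyka–Łojasiewicz property, for any dual stepsize and with only locally Lipschitz derivatives. When $\nabla h$ is Lipschitz and the problem is level-bounded, the iterates are automatically bounded.

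**Keywords** Augmented Lagrangian-based methods · Nonconvex and nonsmooth minimization · Penalty parameter · Kurdyka–Łojasiewicz property · Global convergence

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

Models in which an auxiliary variable is tied to the decision variable by a nonlinear equation are common in regression, control and matrix factorization. The alternating direction method of multipliers (ADMM) is a natural way to exploit this structure. For convex problems, ADMM converges for every positive penalty parameter [10]. For nonconvex problems, the standard analysis bounds the ascent caused by the multiplier update in terms of the primal steps, and then takes the penalty large enough to absorb it. For linear constraints, see [5,13,19], the tight bounds for exact ADMM in [18], and the recent work [14] on two nonsmooth blocks. Still with linear constraints, a large penalty can be avoided by adding an averaged proximal center and shortening the dual step [20].

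For nonlinear constraints, a general framework with an adaptively increased penalty was developed in [4]. Cohen, Hallak and Teboulle [6] then studied the model
$$\min\{f(u)+g(u)+h(v):F(u)=Gv\}$$
and proposed the dynamic linearized alternating direction method of multipliers (DAM). Their main result [6, Theorem 4.2] gives subsequence convergence, and global convergence for semi-algebraic data. It assumes that $\nabla h$ is $L_h$-Lipschitz, that the iterates are bounded, and that
$$\rho=\frac{4\eta L_h}{\lambda_{\min}(GG^T)},\qquad \eta>2+\sqrt5 .$$

Hien and Papadimitriou [11] treated several blocks, obtained an $O(\epsilon^{-2})$ complexity bound, and proved boundedness of the iterates for injective $G$ under coercivity on the feasible set. El Bourkhissi and Necoara [7] analyzed bounded runs of an inexact Gauss–Newton variant with two dynamic proximal parameters and locally Lipschitz gradients, and derived complexity bounds and rates. A related primal-dual scheme appears in [21]. All these analyses need a penalty that is large relative to the smoothness constants.

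We determine how large the penalty of DAM has to be. The answer depends on the multiplicities of the eigenvalues of $GG^T$. Let $\lambda_*$ be the smallest multiple eigenvalue, with $\lambda_*=\infty$ if there is none. On the level-bounded semi-algebraic problems of [6] with given $G$ and $L_h$, the proximal parameters can be chosen so that DAM always converges if and only if
$$\rho>L_h/\lambda_* .$$
Thus, for almost every $G$, every positive penalty is admissible. More generally, only the negative curvature of $h$ along the repeated singular subspaces of $G$ matters, and $\nabla h$ need only be locally Lipschitz. The proximal parameters come from an explicit backtracking procedure that rejects finitely many trial points in total. The penalty is never changed.

Our Lyapunov function is the objective at a feasible projection of the iterate, plus an energy measuring infeasibility and multiplier error. Several ingredients have earlier sources. The view of multiplier dynamics as a damped oscillator appears in [16], least-squares multiplier estimates in [9], and the separation of primal and dual time scales in nonconvex minimax methods such as [15]. We use one proximal parameter as a damping feedback in the sense of Jurdjevic and Quinn [12]. Correcting a conserved energy to obtain a strict homogeneous Lyapunov function also comes from control theory [8]. The finite-length argument follows [1,3]. As in [14], we impose the Kurdyka–Łojasiewicz (KL) property on the problem itself.

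Section 2 presents the model and Sect. 3 the method. Section 4 constructs the Lyapunov function and derives convergence from its decrease. Section 5 gives the backtracking procedure and the main convergence result, Theorem 5.1. Section 6 proves that the threshold is sharp, and Sect. 7 concludes.

**Notation.** Norms are Euclidean. The regular and limiting subdifferentials are denoted by $\hat\partial$ and $\partial$, as in [17]. We write $X=O(Y)$ for $\|X\|\le CY$. The positive constants $C,c$ may change from line to line, and each proof specifies what they depend on.

## 2 Problem Formulation and Mathematical Preliminaries

Let $G\in\mathbb R^{q\times m}$ have full row rank. Denote the distinct eigenvalues of $GG^T$ by $0<\lambda_1<\dots<\lambda_p$ and the corresponding eigenspaces by $Y_1,\dots,Y_p$. Set
$$W:=\bigoplus_{j:\ \dim Y_j\ge2}G^TY_j,\qquad \lambda_*:=\min\{\lambda_j:\dim Y_j\ge2\}.$$
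If all eigenvalues are simple, then $W=\{0\}$ and $\lambda_*=\infty$. We study
$$\min_{u\in\mathbb R^n,\,v\in\mathbb R^m}\{\Phi(u,v):=f(u)+g(u)+h(v):\ F(u)=Gv\}\tag{M}$$
under the following standing assumptions:

- $f:\mathbb R^n\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc) and bounded below;
- $g:\mathbb R^n\to\mathbb R$, $h:\mathbb R^m\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^q$ are differentiable, with locally Lipschitz derivatives;
- for some $\rho_0\ge0$,
$$\langle\nabla h(v+e)-\nabla h(v),e\rangle\ge-\rho_0\|Ge\|^2\qquad\forall v\in\mathbb R^m,\ e\in W.\tag{2.1}$$

Our only requirement on the penalty will be $\rho>\rho_0$. Three examples illustrate its scope.

**Example 2.1** (Lipschitz gradient) For $e\in W$ we have $\|Ge\|^2\ge\lambda_*\|e\|^2$ when $\lambda_*<\infty$. Hence, if $\nabla h$ is $L_h$-Lipschitz, (2.1) holds with $\rho_0=L_h/\lambda_*$. Every problem considered in [6] is therefore covered.

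**Example 2.2** (Convex and weakly convex losses) If $h+\frac\ell2\|\cdot\|^2$ is convex for some $\ell\ge0$, we may take $\rho_0=\ell/\lambda_*$. In particular, $\rho_0=0$ for least-squares, logistic, quartic and exponential losses, whatever $f,g,F$ and $G$ are.

**Example 2.3** (Simple spectrum) If $GG^T$ has simple eigenvalues, (2.1) holds with $\rho_0=0$ for every $h$. This covers almost every $G$, since the discriminant of the characteristic polynomial of $GG^T$ is a nonzero polynomial in $G$. It also covers the composite problem $\min f(u)+g(u)+h(F(u))$, once the constraint is written as $DF(u)=Dv$ for a diagonal $D$ with distinct positive diagonal entries.

The Lagrangian of (M) is
$$\mathcal L(u,v,y):=\Phi(u,v)+\langle y,F(u)-Gv\rangle .$$
We seek a point of $\operatorname{crit}\mathcal L$, that is, a solution of
$$0\in\partial f(u)+\nabla g(u)+\nabla F(u)^Ty,\qquad \nabla h(v)=G^Ty,\qquad F(u)=Gv .$$
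The *essential objective* $\Theta$ equals $\Phi$ on $\{F(u)=Gv\}$ and $+\infty$ elsewhere. It is proper and lsc. We call (M) *level-bounded* if all sublevel sets of $\Theta$ are bounded.

Let $S:=(GG^T)^{1/2}$ and $V:=S^{-1}G$, and let $Q$ be the orthogonal projector onto $\ker G$. Then
$$VV^T=I,\qquad V^TV=I-Q,\qquad VG^T=S,\qquad VQ=0,$$
and the isometry $V^T$ maps $Y_j$ onto $G^TY_j$.

A *state* is a triple $\omega=(u,v,y)$ with $u\in\operatorname{dom}f$. With each state we associate
$$r:=F(u)-Gv,\quad e:=V^TS^{-1}r,\quad \bar v:=v+e,\quad \bar y:=S^{-1}V\nabla h(\bar v),\quad d:=y-\bar y.\tag{2.2}$$
Thus $(u,\bar v)$ is feasible, $\bar y$ is the least-squares multiplier at $\bar v$, and
$$\bar v=V^TS^{-1}F(u)+Qv,\qquad G^Ty-\nabla h(\bar v)=G^Td-Q\nabla h(\bar v).\tag{2.3}$$
The quantities in (2.2) are Lipschitz functions of $\omega$ on bounded sets. They inherit superscripts from the state, so that $r^k$ belongs to $\omega^k$, and so on.

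## 3 Alternating Directions with Two Dynamic Proximal Parameters

The method is described in Algorithm 1.

> **Algorithm 1** DAM with two dynamic proximal parameters
>
> **Input:** a state $\omega^0$, a penalty $\rho>0$, a dual stepsize $\gamma>0$, and $\chi\in\{0,1\}$.
>
> For $k=0,1,2,\dots$, generate $\sigma_{k+1},\theta_{k+1}>0$ and set
> $$u^{k+1}\in\operatorname*{argmin}_u\Big\{f(u)+\langle\nabla g(u^k)+\nabla F(u^k)^T(y^k+\rho r^k),u\rangle+\frac{\sigma_{k+1}}2\|u-u^k\|^2\Big\},\tag{3.1}$$
> $$v^{k+1}=v^k+(\theta_{k+1}I+\chi\rho G^TG)^{-1}\Big(G^T\big(y^k+\rho(F(u^{k+1})-Gv^k)\big)-\nabla h(v^k)\Big),\tag{3.2}$$
> $$y^{k+1}=y^k+\gamma\big(F(u^{k+1})-Gv^{k+1}\big).\tag{3.3}$$

**Remark 3.1** (On the updates) For $\chi=1$ and $\gamma=\rho$, these are the updates of [6, Algorithm 1], where $\theta_k$ is held constant. For $\chi=0$, the penalty term is linearized in the $v$-step as well. That variant was set aside in [6, Sect. 7] because it led to further restrictions on $G$. We need none. The minimum in (3.1) is attained because $f$ is proper, lsc and bounded below, and any minimizer may be selected.

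**Remark 3.2** (On full and frozen steps) Given a state $\omega$ and parameters $\sigma,\theta$, we denote by $\omega^+$ the result of (3.1)–(3.3) and call it a *full step*. The *frozen step* $\omega^\circ$ keeps $u^\circ=u$ and then applies (3.2)–(3.3). It is used in the analysis, and to decide which parameter to increase after a rejected trial.

## 4 Convergence Analysis

Throughout Sects. 4 and 5 we assume that $\rho>\rho_0$.

### 4.1 Preliminaries

The function $\Theta$ has the *KL property* at $w^*$ if there are $\eta>0$ and a continuous concave $\phi:[0,\eta)\to\mathbb R_+$, of class $C^1$ on $(0,\eta)$, with $\phi(0)=0$ and $\phi'>0$, such that
$$\phi'(\Theta(w)-\Theta(w^*))\operatorname{dist}(0,\partial\Theta(w))\ge1\tag{4.1}$$
for all $w$ near $w^*$ with $0<\Theta(w)-\Theta(w^*)<\eta$. It has *exponent* $\alpha$ if one can take $\phi(t)=ct^{1-\alpha}$. Proper lsc semi-algebraic functions have the KL property [2,3]. Hence $\Theta$ has it whenever $f,g,h,F$ are semi-algebraic.

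**Lemma 4.1** *(Uniform KL property [3, Lemma 6]) If $\Theta$ is constant on a compact set $X$ and has the KL property at each point of $X$, then (4.1) holds with a single pair $\eta,\phi$ for all $w^*\in X$ and all $w$ sufficiently close to $X$ with $0<\Theta(w)-\Theta(w^*)<\eta$.*

**Lemma 4.2** *(Bounded trial points) The full and frozen steps taken from a bounded set of states, with arbitrary $\sigma\ge1$ and $\theta\ge1/2$, form a bounded set.*

*Proof* Fix $\hat u\in\operatorname{dom}f$. The vector $l:=\nabla g(u)+\nabla F(u)^T(y+\rho r)$ is bounded on the given set. Comparing $u^+$ with $\hat u$ in (3.1) and dividing by $\sigma\ge1$ gives
$$\tfrac12\|u^+-u\|^2\le f(\hat u)-\inf f+\|l\|\,\|\hat u-u^+\|+\tfrac12\|\hat u-u\|^2 .$$
So $u^+$ is bounded. The inverse matrix in (3.2) has norm at most $2$, and the claim follows. □

### 4.2 The Lyapunov Function

Set
$$\kappa:=\frac{\rho-\rho_0}{2}>0,\qquad \tau:=\kappa-\frac\gamma2,\qquad s_j:=\sqrt{\lambda_j},\qquad s_0:=0 .$$
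Given a *scale* $\beta\ge1$, we measure the errors of a state by $\zeta=(x,z)\in\mathbb R^q\times\mathbb R^q$, where
$$x:=\sqrt\beta\,S^{-1}r,\qquad z:=(d+\tau r)/\sqrt\gamma .\tag{4.2}$$

For large $\beta$ and $\theta=\beta/t$, a frozen step will be seen to move $\zeta$ approximately in the direction
$$J_t\zeta:=(-tSz,\,Sx).$$
With $\psi:=\langle Sx,z\rangle$, we have $\langle\zeta,J_t\zeta\rangle=(1-t)\psi$. A suitable $t$ therefore decreases $\|\zeta\|$ unless $\psi$ is small. To handle small $\psi$, we add a correction to $\frac12\|\zeta\|^2$.

Let $x_j,z_j$ be the components of $x,z$ in $Y_j$, and define $a\in\mathbb C^p$ by
$$a_j:=s_j\big(\|x_j\|^2-\|z_j\|^2+2\mathrm i\langle x_j,z_j\rangle\big).$$
Let $\mu:=\min_{1\le j\le p}(s_j-s_{j-1})$ and $c_0:=\mu/(8\lambda_p)$. Put $K(0):=0$ and, for $\zeta\neq0$,
$$K(\zeta):=\frac{c_0}{\|\zeta\|^2}\Bigg(\sum_{j\ne l}\frac{\operatorname{Im}(a_j\overline{a_l})}{s_j-s_l}-\sum_{j,l}\frac{\operatorname{Im}(a_ja_l)}{s_j+s_l}\Bigg).\tag{4.3}$$
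The following properties are verified in Appendix A.

**Lemma 4.3** *(Properties of the correction)*

*(i) $|a_j|\le s_j(\|x_j\|^2+\|z_j\|^2)$, with equality if $\dim Y_j=1$.*

*(ii) $|K(\zeta)|\le\|\zeta\|^2/4$, the gradient $\nabla K$ is globally Lipschitz, and $\nabla K(0)=0$.*

*(iii) $\langle\nabla K(\zeta),J_1\zeta\rangle=c_0(16\psi^2-2\|a\|^2)/\|\zeta\|^2$ for $\zeta\ne0$.*

Our Lyapunov function is
$$\mathcal E_\beta(\omega):=\Theta(u,\bar v)+\beta^{-1/2}H_\beta(\zeta),\qquad H_\beta(\zeta):=\tfrac12\|\zeta\|^2+\beta^{-1/4}K(\zeta).\tag{4.4}$$
By Lemma 4.3(ii),
$$\tfrac14\|\zeta\|^2\le H_\beta(\zeta)\le\|\zeta\|^2.\tag{4.5}$$
The proximal parameter of the $v$-step is selected from three values:
$$\theta_\beta(\omega):=\begin{cases}\beta/2,&\psi>\beta^{-1/6}\|\zeta\|^2,\\ 2\beta,&\psi<-\beta^{-1/6}\|\zeta\|^2,\\ \beta,&\text{otherwise.}\end{cases}\tag{4.6}$$

### 4.3 The Descent Relations

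We need two descent results. The first concerns the frozen step and is the core of the analysis. The second transfers the decrease to the full step.

**Lemma 4.4** *(Descent of the frozen step) For every $L>0$ there is $\bar\beta\ge1$, depending only on $L,G,\rho,\rho_0,\gamma$, with the following property. Let $\beta\ge\bar\beta$, and let $\omega^\circ$ be the frozen step from a state $\omega$ with $\theta=\theta_\beta(\omega)$. If $\nabla h$ is $L$-Lipschitz on the closed ball with center $\bar v$ and radius $\|e\|+\|v^\circ-v\|$, then*
$$\mathcal E_\beta(\omega^\circ)\le\mathcal E_\beta(\omega)-\frac3\beta\|\omega^\circ-\omega\|^2.\tag{4.7}$$

*Proof* All constants, and the meaning of "large $\beta$", depend only on $L,G,\rho,\rho_0,\gamma$. Write
$$t:=\beta/\theta\in\{\tfrac12,1,2\},\qquad \varepsilon:=\sqrt{\gamma/\beta},\qquad w:=v^\circ-v,\qquad \pi:=\nabla h(\bar v)-\nabla h(v)+\rho G^Tr,$$
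$$A:=\|\zeta\|/\sqrt\beta,\qquad B:=\|Qw\|,\qquad N:=A+\sqrt\beta B .$$
Since $e=V^Tx/\sqrt\beta$, we have $\|e\|\le A$. Hence $r=O(A)$ and $\pi=O(A)$.

*Step 1: expansion of the step.* By (3.2) and (2.3),
$$\theta w=G^Td-Q\nabla h(\bar v)+\pi-\chi\rho G^TGw.\tag{4.8}$$
Apply $V$ and substitute $d=\sqrt\gamma z-\tau r$ to obtain
$$Vw=\frac t\beta\big(\sqrt\gamma Sz+V\pi-\tau Sr\big)+O(\|w\|/\beta).\tag{4.9}$$
As $\|w\|\le\|Vw\|+B$ and $\|z\|\le\sqrt\beta A$, it follows that $w=O(N/\sqrt\beta)$ for large $\beta$.

The frozen step satisfies
$$r^\circ-r=-SVw,\qquad \bar v^\circ-\bar v=Qw,\qquad \bar y^\circ-\bar y=O(B),\qquad y^\circ-y=\gamma r^\circ .$$
In particular,
$$\omega^\circ-\omega=O(N).\tag{4.10}$$
Moreover, $x^\circ-x=-\sqrt\beta\,Vw$ and
$$z^\circ-z=\sqrt\gamma\,r+\frac{\gamma+\tau}{\sqrt\gamma}(r^\circ-r)+O(B).$$
Using (4.9) and $\sqrt\gamma\,r=\varepsilon Sx$, we arrive at
$$\begin{aligned}x^\circ-x&=-t\varepsilon Sz-\frac t{\sqrt\beta}(V\pi-\tau Sr)+O(N/\beta),\\ z^\circ-z&=\varepsilon Sx-\frac{t(\gamma+\tau)}\beta S^2z+O(B+N/\beta).\end{aligned}\tag{4.11}$$
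Thus $\zeta^\circ-\zeta=\varepsilon J_t\zeta+\xi$, where $\varepsilon J_t\zeta=O(A)$ and $\xi=O(N/\sqrt\beta)$.

*Step 2: expansion of the energy.* From (4.11),
$$\langle\zeta,\xi\rangle=-t\langle\pi,e\rangle+t\tau\|r\|^2-\frac{t(\gamma+\tau)}{\beta}\|Sz\|^2+O\big(\sqrt\beta AB+N^2/\sqrt\beta\big),$$
$$\tfrac12\|\zeta^\circ-\zeta\|^2=\frac\gamma2\|r\|^2+\frac{\gamma t^2}{2\beta}\|Sz\|^2+O(N^2/\sqrt\beta).$$
By Lemma 4.3(ii),
$$K(\zeta^\circ)-K(\zeta)-\varepsilon\langle\nabla K(\zeta),J_t\zeta\rangle=O\big(\|\zeta\|\|\xi\|+\|\zeta^\circ-\zeta\|^2\big)=O(N^2).$$
Consequently,
$$H_\beta(\zeta^\circ)-H_\beta(\zeta)=\Gamma+O\big(\sqrt\beta AB+\beta^{-1/4}N^2\big),\tag{4.12}$$
where
$$\Gamma:=\varepsilon(1-t)\psi+D_t+\beta^{-1/4}\varepsilon\langle\nabla K(\zeta),J_t\zeta\rangle,$$
$$D_t:=-t\langle\pi,e\rangle+\Big(t\tau+\frac\gamma2\Big)\|r\|^2-\Big(t(\gamma+\tau)-\frac{\gamma t^2}2\Big)\frac{\|Sz\|^2}\beta=O(A^2).$$

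*Step 3: for large $\beta$, we have $\Gamma\le-\frac12\kappa\lambda_1A^2$.* This is trivial if $\zeta=0$, so assume $\zeta\ne0$.

Suppose first that $t\ne1$. Rule (4.6) gives $(1-t)\psi\le-\frac12\beta^{-1/6}\|\zeta\|^2$. Since $\langle\nabla K(\zeta),J_t\zeta\rangle=O(\|\zeta\|^2)$ and $\|\zeta\|^2=\beta A^2$,
$$\Gamma\le\big(-\tfrac12\sqrt\gamma\,\beta^{1/3}+C+C\beta^{1/4}\big)A^2,$$
which proves the claim in this case.

Now let $t=1$, so that $|\psi|\le\beta^{-1/6}\|\zeta\|^2$. Write $e=e'+e''$ with $e''\in W$ and $e'\perp W$. Applying (2.1) between $\bar v-e''$ and $\bar v$, and using the Lipschitz bound for the remaining terms, gives
$$\langle\nabla h(\bar v)-\nabla h(\bar v-e),e\rangle\ge-\rho_0\|Ge''\|^2-2L\|e\|\|e'\|.$$
The vectors $Ge'$ and $Ge''$ are orthogonal, so $\|Ge''\|\le\|Ge\|=\|r\|$. Hence $\langle\pi,e\rangle\ge2\kappa\|r\|^2-2LA\|e'\|$. Since $\tau+\gamma/2=\kappa$,
$$D_1\le-\kappa\big(\|r\|^2+\|Sz\|^2/\beta\big)+2LA\|e'\|\le-\kappa\lambda_1A^2+2LA\|e'\|.\tag{4.13}$$

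Set $\hat a:=\|a\|/\|\zeta\|^2$. The equality case of Lemma 4.3(i) yields
$$\beta\|e'\|^2=\sum_{j:\ \dim Y_j=1}\|x_j\|^2\le\sum_{j:\ \dim Y_j=1}\frac{|a_j|}{s_j}\le C\hat a\,\beta A^2 .$$
Combining this with (4.13) and Lemma 4.3(iii), we get
$$\Gamma\le\Big(-\kappa\lambda_1+C\sqrt{\hat a}-2c_0\sqrt\gamma\,\beta^{1/4}\hat a^2+16c_0\sqrt\gamma\,\beta^{-1/12}\Big)A^2 .$$
The supremum over $\hat a\ge0$ of the sum of the two middle terms is $O(\beta^{-1/12})$. The claim follows.

*Step 4: conclusion.* Step 3, (4.12) and Young's inequality give, for large $\beta$,
$$H_\beta(\zeta^\circ)-H_\beta(\zeta)\le-\tfrac14\kappa\lambda_1A^2+C\beta B^2 .$$
Applying $Q$ to (4.8) gives $\theta Qw=-Q\nabla h(\bar v)+Q\pi$. Since $\theta\ge\beta/2$, the descent lemma yields, for large $\beta$,
$$h(\bar v^\circ)-h(\bar v)\le-\theta B^2+\langle\pi,Qw\rangle+\tfrac L2B^2\le-\tfrac14\beta B^2+CA^2/\beta .$$
As $u$ is unchanged, we conclude that, for large $\beta$,
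$$\mathcal E_\beta(\omega^\circ)-\mathcal E_\beta(\omega)\le-\Big(\frac{\kappa\lambda_1}{4\sqrt\beta}-\frac C\beta\Big)A^2-\Big(\frac14-\frac C{\sqrt\beta}\Big)\beta B^2\le-\frac c{\sqrt\beta}N^2 .$$
By (4.10), this implies (4.7) after a last increase of $\bar\beta$. □

**Corollary 4.1** *For each $R>0$ there is $\bar\beta_R$ such that (4.7) holds whenever $\beta\ge\bar\beta_R$, $\|u\|,\|v\|\le R$ and $\|y\|\le R\beta$. If $\nabla h$ is globally Lipschitz, a single threshold works for all states.*

*Proof* For such states and any $\beta\ge1$,
$$\|v^\circ-v\|\le\frac2\beta\|G^T(y+\rho r)-\nabla h(v)\|$$
is bounded independently of $\beta$. The balls in Lemma 4.4 therefore lie in a compact set determined by $R$, on which $\nabla h$ is Lipschitz. The second assertion is immediate. □

**Lemma 4.5** *(Descent of the full step) Let $\beta\ge1$ and let $\mathcal B$ be a bounded set of states. There is $\bar\sigma\ge1$ such that, if $\omega\in\mathcal B$, $\theta=\theta_\beta(\omega)$, $\sigma\ge\bar\sigma$ and (4.7) holds, then*
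$$\mathcal E_\beta(\omega^+)\le\mathcal E_\beta(\omega)-\frac1\beta\|\omega^+-\omega\|^2.\tag{4.14}$$

*Proof* Here constants may depend on the data, on the fixed parameters, on $\mathcal B$ and on $\beta$, but not on $\sigma\ge1$. By Lemma 4.2, all points involved lie in a fixed ball. Put $\Delta:=\|u^+-u\|$ and $D:=\|\omega^\circ-\omega\|$. Subtracting the formulas for the two steps gives
$$\omega^+-\omega^\circ=O(\Delta).\tag{4.15}$$

We have $r=(y^\circ-y)/\gamma+G(v^\circ-v)=O(D)$. Identity (4.8), valid for every $\beta$, then shows that $G^Td-Q\nabla h(\bar v)=O(D)$. These two vectors are orthogonal, so
$$\|r\|+\|d\|+\|Q\nabla h(\bar v)\|=O(D).\tag{4.16}$$
Hence $\zeta^\circ$ and $\zeta^+$ are $O(D+\Delta)$, while $\zeta^+-\zeta^\circ=O(\Delta)$. Since $\nabla H_\beta$ is Lipschitz and vanishes at zero,
$$H_\beta(\zeta^+)-H_\beta(\zeta^\circ)=O(\Delta(D+\Delta)).$$

Next, (2.3), (4.15) and (4.16) imply
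$$\begin{aligned}h(\bar v^+)-h(\bar v^\circ)&=\langle\nabla h(\bar v),\bar v^+-\bar v^\circ\rangle+O(\Delta(D+\Delta))\\ &=\langle\bar y,F(u^+)-F(u)\rangle+\langle Q\nabla h(\bar v),v^+-v^\circ\rangle+O(\Delta(D+\Delta))\\ &=\langle\bar y,\nabla F(u)(u^+-u)\rangle+O(\Delta(D+\Delta)).\end{aligned}$$
Comparing $u^+$ with $u$ in (3.1) and applying the descent lemma to $g$ gives
$$(f+g)(u^+)-(f+g)(u)\le-\langle y+\rho r,\nabla F(u)(u^+-u)\rangle-\tfrac\sigma2\Delta^2+C\Delta^2 .$$
We combine the last three estimates, using $y+\rho r-\bar y=d+\rho r=O(D)$:
$$\mathcal E_\beta(\omega^+)-\mathcal E_\beta(\omega^\circ)\le-\tfrac\sigma2\Delta^2+C\Delta(D+\Delta)\le\frac{D^2}\beta-\Big(\frac\sigma2-C\Big)\Delta^2 .$$
Together with (4.7), this yields
$$\mathcal E_\beta(\omega^+)-\mathcal E_\beta(\omega)\le-\frac{2D^2}\beta-\Big(\frac\sigma2-C\Big)\Delta^2 .$$
Finally, $\|\omega^+-\omega\|^2\le2D^2+C\Delta^2$ by (4.15), so (4.14) holds for all large $\sigma$. □

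### 4.4 Convergence Guarantees

Let $\{\omega^k\}$ be generated by Algorithm 1, and put $\delta_k:=\|\omega^k-\omega^{k-1}\|$. Following [6], we first isolate two properties of the proximal parameters that suffice for convergence. Both are established in Sect. 5.

**Assumption A** (Eventual descent) There are $\beta\ge1$ and $\nu>0$ such that $\mathcal E_\beta(\omega^{k+1})\le\mathcal E_\beta(\omega^k)-\nu\delta_{k+1}^2$ for all large $k$.

**Assumption B** (Bounded parameters) The sequences $\{\sigma_k\}$ and $\{\theta_k\}$ are bounded.

**Lemma 4.6** *(Residual bounds) If Assumption B holds and $\{\omega^k\}$ is bounded, there is $C>0$ such that, for all $k\ge1$,*
$$\|r^k\|+\|d^k\|+\operatorname{dist}(0,\partial\mathcal L(\omega^k))+\operatorname{dist}(0,\partial\Theta(u^k,\bar v^k))\le C\delta_k .$$

*Proof* Constants are independent of $k$. By (3.3), $r^k=O(\delta_k)$. Hence $r^{k-1}$, $F(u^k)-Gv^{k-1}$ and $e^k$ are $O(\delta_k)$ as well. Then (3.2) gives $G^Ty^{k-1}-\nabla h(v^{k-1})=O(\delta_k)$, and therefore
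$$\nabla h(v^k)-G^Ty^k=O(\delta_k),\qquad \nabla h(\bar v^k)-G^Ty^k=O(\delta_k).\tag{4.17}$$
Applying $S^{-1}V$ to the second relation gives $d^k=O(\delta_k)$.

Optimality in (3.1) shows that
$$\xi^k:=-\nabla g(u^{k-1})-\nabla F(u^{k-1})^T(y^{k-1}+\rho r^{k-1})-\sigma_k(u^k-u^{k-1})\in\hat\partial f(u^k).$$
The vector $l^k:=\xi^k+\nabla g(u^k)+\nabla F(u^k)^Ty^k$ is thus $O(\delta_k)$, and
$$(l^k,\ \nabla h(v^k)-G^Ty^k,\ r^k)\in\partial\mathcal L(\omega^k).$$
Finally, $\Theta\ge\mathcal L(\cdot,\cdot,y^k)$, with equality at $(u^k,\bar v^k)$. The regular subgradient $(l^k,\nabla h(\bar v^k)-G^Ty^k)$ of the smaller function at this point therefore belongs to $\hat\partial\Theta(u^k,\bar v^k)$. □

**Theorem 4.1** *(Subsequence and global convergence) Suppose that Assumptions A and B hold and that $\{\omega^k\}$ is bounded. Let $\Omega$ be its set of cluster points.*

*(i) $\Omega$ is a nonempty compact subset of $\operatorname{crit}\mathcal L$, $\operatorname{dist}(\omega^k,\Omega)\to0$, and $\mathcal L$ is finite and constant on $\Omega$. Moreover,*
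$$\min_{1\le j\le k}\operatorname{dist}(0,\partial\mathcal L(\omega^j))=o(k^{-1/2}).$$

*(ii) Suppose that $\Theta$ has the KL property at $(u,v)$ for every $(u,v,y)\in\Omega$, as is the case for semi-algebraic data. Then $\sum_k\delta_k<\infty$, and $\omega^k$ converges to some $\omega^*\in\operatorname{crit}\mathcal L$.*

*(iii) If, in addition, $\Theta$ has exponent $\alpha\in[1/2,1)$ at $(u^*,v^*)$, the convergence is R-linear for $\alpha=1/2$, and $\|\omega^k-\omega^*\|=O(k^{-(1-\alpha)/(2\alpha-1)})$ for $\alpha>1/2$.*

*Proof* Put $E_k:=\mathcal E_\beta(\omega^k)$ and $\Theta_k:=\Theta(u^k,\bar v^k)$. By Assumption A, (4.5) and Lemma 4.6, there is $C_1>0$ such that, for large $k$,
$$E_{k+1}\le E_k-\nu\delta_{k+1}^2,\qquad |E_k-\Theta_k|\le C_1\delta_k^2,\qquad \operatorname{dist}(0,\partial\Theta(u^k,\bar v^k))\le C_1\delta_k.\tag{4.18}$$

(i) The iterates are bounded and $\inf f>-\infty$, so $E_k$ is bounded below. Hence $E_k$ has a finite limit $E_*$, $\sum_k\delta_k^2<\infty$, and $\Theta_k\to E_*$. The residual estimate follows from Lemma 4.6.

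Let $\omega^k\to\omega^*$ along a subsequence. Along the same indices, $\omega^{k-1}\to\omega^*$ and $\bar v^k\to v^*$, so $F(u^*)=Gv^*$. Comparing $u^k$ with $u^*$ in (3.1) and using Assumption B gives $\limsup f(u^k)\le f(u^*)$. By lower semicontinuity, $f(u^k)\to f(u^*)$ along the subsequence. Thus $\mathcal L(\omega^*)=\Theta(u^*,v^*)=E_*$. Lemma 4.6 and the closedness of the limiting subdifferential now give $0\in\partial\mathcal L(\omega^*)$. The remaining assertions hold for any bounded sequence.

(ii) Put $b_k:=E_k-E_*$. If $b_k=0$ for some large $k$, the sequence is eventually constant. Assume therefore that $b_k>0$ for all large $k$, and apply Lemma 4.1 to the projection of $\Omega$ onto the $(u,v)$-space.

Let $k$ be large. If $\Theta_k-E_*\ge b_k/2$, then (4.1), (4.18) and concavity give $C_1\phi'(b_k/2)\delta_k\ge1$. Otherwise, (4.18) gives $C_1\delta_k^2\ge b_k/2$. In both cases, the concave function
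$$\tilde\phi(t):=2C_1\phi(t/2)+2\sqrt{2C_1t}$$
satisfies $\tilde\phi'(b_k)\delta_k\ge1$. Hence $\tilde\phi(b_k)-\tilde\phi(b_{k+1})\ge\nu\delta_{k+1}^2/\delta_k$, and so
$$2\delta_{k+1}\le\delta_k+\nu^{-1}\big(\tilde\phi(b_k)-\tilde\phi(b_{k+1})\big).$$
Summation yields
$$\sum_{j>k}\delta_j\le\delta_k+\nu^{-1}\tilde\phi(b_k)<\infty.\tag{4.19}$$

(iii) We may now take $\phi(t)=ct^{1-\alpha}$. Then $\tilde\phi'(t)\le Ct^{-\alpha}$ near zero, so
$$b_k^{2\alpha}\le C\delta_k^2\le C(b_{k-1}-b_k).$$
For $\alpha=1/2$, $b_k$ decreases geometrically. For $\alpha>1/2$, treating the cases $b_{k-1}\le2b_k$ and $b_{k-1}>2b_k$ separately, as in [1], gives $b_k^{1-2\alpha}-b_{k-1}^{1-2\alpha}\ge c$. Hence $b_k=O(k^{-1/(2\alpha-1)})$. Finally, (4.19) and $\nu\delta_k^2\le b_{k-1}$ give $\|\omega^k-\omega^*\|\le Cb_{k-1}^{1-\alpha}$. □

**Remark 4.1** The proof uses the Lyapunov function only through (4.18). In the setting of [6, Theorem 4.2], these inequalities hold for
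$$E_k=\mathcal L(\omega^k)+\tfrac\rho2\|r^k\|^2+\tfrac\theta2\|v^k-v^{k-1}\|^2 .$$
The first is [6, Lemma 4.7]. The second follows from (4.17), since $\mathcal L(\omega^k)-\Theta_k=\langle G^Ty^k-\nabla h(\bar v^k),e^k\rangle+O(\|e^k\|^2)$. The third is Lemma 4.6. The argument above therefore also recovers that theorem.

## 5 The Backtracking Procedure

We now generate parameters that satisfy Assumptions A and B. The procedure uses no Lipschitz constants beyond what may be needed to specify $\rho_0$. In particular, it uses none when $h$ is convex or $GG^T$ has simple eigenvalues.

> **Algorithm 2** Backtracking for the proximal parameters
>
> **Parameters:** $\sigma_0,\beta_0\ge1$.
>
> **Input:** $\omega^k$, $\sigma=\sigma_k$ and $\beta=\beta_k$.
>
> 1. Set $\theta=\theta_\beta(\omega^k)$ and compute the full step $\omega^+$ from $\omega^k$. If (4.14) holds, stop.
> 2. Compute the frozen step $\omega^\circ$. If (4.7) holds, double $\sigma$. Otherwise, double $\beta$. Return to Step 1.
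>
> **Output:** $(\sigma_{k+1},\theta_{k+1},\beta_{k+1})=(\sigma,\theta,\beta)$ and $\omega^{k+1}=\omega^+$.

The procedure requires one singular value decomposition of $G$, computed in advance. Each evaluation of $\mathcal E_\beta$ at a new state uses one value of each of $f,g,F,h$ and $\nabla h$.

**Lemma 5.1** *(Finite termination) Every call of Algorithm 2 terminates. If $\{\omega^k\}$ is bounded, the total number of doublings is finite, and Assumptions A and B hold.*

*Proof* Consider calls whose input states lie in a bounded set $\mathcal B$. The scale is doubled only when (4.7) fails. By Corollary 4.1, this happens only below a threshold determined by $\mathcal B$. Hence $\beta$ takes finitely many values.

The parameter $\sigma$ is doubled only when (4.7) holds and (4.14) fails. By Lemma 4.5, applied to each of the finitely many scales, this also happens only below a fixed threshold. So there are finitely many doublings.

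Taking $\mathcal B$ to be a singleton proves the first assertion. Taking the whole sequence shows that $\sigma_k$ and $\beta_k$ are eventually constant. Then (4.14) gives Assumption A, and $\theta_k\le2\beta_k$ gives Assumption B. □

It remains to control the iterates. As in [11,19], we use level-boundedness on the feasible set only. When $\nabla h$ is not globally Lipschitz, we allow an optional safeguard, called *restoration*: each time Step 2 doubles $\beta$, the current state $(u,v,y)$ is replaced by $(u,\bar v,\bar y)$.

**Lemma 5.2** *(Boundedness of the iterates) Let (M) be level-bounded. If $\nabla h$ is globally Lipschitz, or if restoration is used, then $\beta$ is doubled finitely many times and $\{\omega^k\}$ is bounded.*

*Proof* Fix $E\in\mathbb R$, and consider pairs $(\beta,\omega)$ with $\beta\ge1$ and $\mathcal E_\beta(\omega)\le E$. By (4.4) and (4.5), $(u,\bar v)$ lies in the bounded set $\{\Theta\le E\}$, on which $\Theta$ is bounded below. Hence $\|\zeta\|^2\le C\sqrt\beta$, with $C$ independent of $\beta$. By (4.2), $r=O(1)$ and $d=O(\beta^{1/4})$. There is therefore $R$, independent of $\beta$, such that
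$$\|u\|,\|v\|\le R,\qquad \|y\|\le R\beta.\tag{5.1}$$

If $\nabla h$ is globally Lipschitz, Corollary 4.1 shows that $\beta$ is doubled finitely often. Afterwards $\mathcal E_\beta(\omega^k)$ is nonincreasing, and (5.1) gives boundedness.

Suppose instead that restoration is used. It leaves $(u,\bar v)$ unchanged and sets $\zeta=0$. Thus the value $\mathcal E_\beta(\omega)$ at the current pair never increases, even when $\beta$ is doubled. So (5.1) holds throughout with a single $R$. By Corollary 4.1, $\beta$ is doubled finitely often, and (5.1) again gives boundedness. □

We can now state the main convergence result.

**Theorem 5.1** *(Convergence for every penalty above $\rho_0$) Let $\rho>\rho_0$, $\gamma>0$ and $\chi\in\{0,1\}$. Run Algorithm 1 with Algorithm 2 from any state. Suppose that one of the following holds:*

*(a) the generated sequence is bounded;*

*(b) (M) is level-bounded and $\nabla h$ is globally Lipschitz;*

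*(c) (M) is level-bounded and restoration is used.*

*Then the sequence is bounded, only finitely many trial points are rejected, and assertions (i)–(iii) of Theorem 4.1 hold. In particular, for semi-algebraic data the sequence has finite length and converges to a critical point of $\mathcal L$.*

*Proof* Case (a) follows from Lemma 5.1 and Theorem 4.1. Lemma 5.2 reduces (b) to (a). In case (c), it shows that the tail following the last restoration is a bounded run without restoration, to which (a) applies. □

**Remark 5.1** (On the descent test) The test of [6, Assumption A] does not suffice for small penalties. Let $f$ be the indicator of $\{-1,1\}$, $g=0$, $F(u)=u$, $G=1$ and $h(v)=Lv^2/2$. That test, with margin $\nu$, accepts $\sigma_k\equiv\rho+\nu$. For constant $\theta$, a limit of the iteration would satisfy $v^*=u^*\in\{-1,1\}$ and $y^*=Lu^*$. If $\rho+\nu<L$, however, (3.1) returns $-u^*$ near such a point, so no run converges.

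## 6 The Sharp Threshold Under a Lipschitz Gradient

We now return to the setting of [6]. Fix a full row rank matrix $G$ and $L>0$. Let $\mathcal P(G,L)$ be the class of level-bounded instances of (M) with this matrix, semi-algebraic data, and an $L$-Lipschitz gradient $\nabla h$.

**Theorem 6.1** *(Sharp penalty threshold) Let $\rho,\gamma>0$ and $\chi\in\{0,1\}$.*

*(i) If $\rho>L/\lambda_*$, then for every instance in $\mathcal P(G,L)$ and every initial state, Algorithms 1 and 2, with $\rho_0=L/\lambda_*$ and without restoration, generate a sequence of finite length that converges to a critical point of $\mathcal L$.*

*(ii) If $\rho\le L/\lambda_*$, there is a quadratic instance in $\mathcal P(G,L)$ such that, for almost every initial state and for all positive sequences $\{\sigma_k\}$ and $\{\theta_k\}$, Algorithm 1 satisfies*
$$\inf_k\operatorname{dist}(0,\partial\mathcal L(\omega^k))>0 .$$

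*Proof* Assertion (i) follows from Example 2.1 and Theorem 5.1(b).

In (ii) we have $\lambda_*<\infty$. Take $n=1$ and
$$f=0,\qquad g(u)=\tfrac12u^2,\qquad F=0,\qquad h(v)=\tfrac L2\big(\|Qv\|^2-\|Vv\|^2\big).$$
The feasible set is $\mathbb R\times\ker G$, so this instance belongs to $\mathcal P(G,L)$. At a critical point, $u=0$, $v\in\ker G$ and $Lv=G^Ty$, which forces $v=0$ and $y=0$. Thus the linear map $\nabla\mathcal L$ is invertible, and it suffices to bound $\|\omega^k\|$ away from zero.

Let $U\in\mathbb R^{q\times2}$ have orthonormal columns in the eigenspace of $\lambda_*$. Put $\hat v^k:=U^TVv^k$ and $\hat y^k:=U^Ty^k$. Applying $U^TV$ to (3.2) and $U^T$ to (3.3) gives
$$\hat v^{k+1}=\hat v^k+\frac{(L-\rho\lambda_*)\hat v^k+\sqrt{\lambda_*}\,\hat y^k}{\theta_{k+1}+\chi\rho\lambda_*},\qquad \hat y^{k+1}=\hat y^k-\gamma\sqrt{\lambda_*}\,\hat v^{k+1}.\tag{6.1}$$
Consequently,
$$\det(\hat v^{k+1},\hat y^{k+1})=\det(\hat v^{k+1},\hat y^k)=\Big(1+\frac{L-\rho\lambda_*}{\theta_{k+1}+\chi\rho\lambda_*}\Big)\det(\hat v^k,\hat y^k).$$
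The factor in parentheses is at least one, however $\theta_{k+1}$ is chosen. Hence
$$\|\omega^k\|^2\ge\|\hat v^k\|^2+\|\hat y^k\|^2\ge2|\det(\hat v^k,\hat y^k)|\ge2|\det(\hat v^0,\hat y^0)|,$$
and the last quantity is positive for almost every initial state. □

**Remark 6.1** (On a constant $\theta$) If $\theta$ must be constant, as in [6], the sharp threshold is $L/\lambda_1$.

For sufficiency, note that with $\rho_0=L/\lambda_1$, inequality (2.1) holds on all of $\operatorname{ran}G^T$. Take $K\equiv0$ and $\theta_\beta\equiv\beta$. In Lemma 4.4 we then have $t=1$ and $\Gamma=D_1\le-\kappa\lambda_1A^2$, and the rest of the analysis is unchanged. If $\beta_0\ge\bar\beta$, the scale is never doubled.

For necessity, suppose that $\rho\le L/\lambda_1$ and that $\{\theta_k\}$ is fixed in advance. Use the instance above, with $U$ a single unit eigenvector for $\lambda_1$. Then (6.1), with $\lambda_1$ in place of $\lambda_*$, is a planar linear iteration whose matrices have determinant at least one. Their products cannot tend to zero, so the initial states from which the iterates converge to the critical point lie in a proper subspace. Thus, for penalties in $(L/\lambda_*,L/\lambda_1]$, it is essential that $\theta_k$ depend on the iterates.

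## 7 Concluding Remarks

With two dynamic scalar proximal parameters, the penalty of DAM only has to exceed the negative curvature of $h$ along the repeated singular subspaces of $G$. Over the class of functions $h$ with a given Lipschitz constant for the gradient, this requirement is necessary for every $G$. The dual stepsize and the linearization of the penalty term do not affect the threshold.

These results concern which penalties permit convergence, and they do not imply that a small penalty is faster. Our bounds on the proximal parameters deteriorate as $\rho$ approaches $\rho_0$ and as distinct singular values of $G$ approach one another. We have not determined the best dependence on these two gaps.

## Appendix A: Proof of Lemma 4.3

(i) By the Cauchy–Schwarz inequality,
$$|a_j|^2/s_j^2=(\|x_j\|^2-\|z_j\|^2)^2+4\langle x_j,z_j\rangle^2\le(\|x_j\|^2+\|z_j\|^2)^2,$$
with equality when $Y_j$ is one-dimensional.

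(ii) Let $P(\zeta)$ be the expression in parentheses in (4.3). It is a homogeneous polynomial of degree four. All its denominators have modulus at least $\mu$, and (i) gives $\sum_j|a_j|\le s_p\|\zeta\|^2$. Hence $|P(\zeta)|\le2\lambda_p\|\zeta\|^4/\mu$, so $|K(\zeta)|\le\|\zeta\|^2/4$ and $\nabla K(0)=0$.

Away from the origin, $K$ is smooth and homogeneous of degree two. Its Hessian is therefore bounded there, and its gradient tends to zero at the origin. It follows that $\nabla K$ is globally Lipschitz.

(iii) Let a dot denote differentiation along $\dot x=-Sz$, $\dot z=Sx$. Then $\|\zeta\|^2$ is constant, and
$$\dot a_j=s_j^2\big(-4\langle x_j,z_j\rangle+2\mathrm i(\|x_j\|^2-\|z_j\|^2)\big)=2\mathrm i s_ja_j .$$
The derivatives of $\operatorname{Im}(a_j\overline{a_l})$ and $\operatorname{Im}(a_ja_l)$ are thus $2(s_j-s_l)\operatorname{Re}(a_j\overline{a_l})$ and $2(s_j+s_l)\operatorname{Re}(a_ja_l)$, respectively. With $Z:=\sum_ja_j$, we obtain
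$$\dot P=2\big(|Z|^2-\|a\|^2\big)-2\operatorname{Re}(Z^2)=4(\operatorname{Im}Z)^2-2\|a\|^2 .$$
Since $\operatorname{Im}Z=2\psi$, the identity follows. □
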